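\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\price}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Rental Harmony with Two or More Secretive Tenants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rent of a house can be divided without envy even if one tenant is secretive, that is, does nothing but point at a best room when shown the prices.
With two secretive tenants, several price-vectors may have to be shown. This note determines how many.
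Fix a house with $n$ tenants, of whom $n-k$ are Archimedean (for example, quasilinear) and $k$ are only assumed to be compensable (for example, miserly), so that their choices may depend arbitrarily on the whole price-vector.
Suppose that at least two of these $k$ tenants are secretive.
For $k\geq 3$, finding an allocation that is envy-free up to a price change of $\eps$ takes $\Theta((1/\eps)^{k-2})$ queries, regardless of who else is secretive.
For $k=2$, when the Archimedean preferences are known, it takes $\Theta(\log(1/\eps))$ queries.
In particular, in a house of miserly tenants, knowing the preferences of all but two of them saves only a constant factor in the worst case.
\end{abstract}

\section{The Problem}
\label{sec:intro}
A house with rooms $[n]=\{1,\dots,n\}$ is rented to $n$ tenants for a total of $R>0$.
An \emph{allocation} gives each tenant a different room, and sets prices $\price\in\R^n$ that sum to $R$.
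Tenant $i$ has a \emph{demand function} $D_i$, which maps every $\price\in\R^n$ to a nonempty set of \emph{best rooms}.
Demand functions are \emph{continuous}: each set $\{\price : j\in D_i(\price)\}$ is closed.
An allocation is \emph{envy-free} if it gives everyone a best room.

\citet{segal2022} compares several assumptions under which such an allocation exists. To state them, fix a number $T\geq R$. The first goes back to \citet{svensson1983} and \citet{alkan1991}.
\begin{quote}
\textbf{Archimedean tenant:}
The tenant has a complete, transitive and continuous preference relation on (room, price) pairs, and her best rooms are those of the best pairs on offer.
In any one room she weakly prefers a lower price, and she weakly prefers any room at price $0$ to any room at price $T$.
\end{quote}
A \emph{quasilinear} tenant, who maximizes $v_j-p_j$ for some room values $v_j$, is Archimedean when her values differ by at most $T$. The second assumption is due to \citet{su1999}.
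\begin{quote}
\textbf{Miserly tenant:}
Whenever some price is at most $0$, one of her best rooms costs at most $0$.
\end{quote}
At positive prices, a miserly tenant may react to the entire price-vector in any continuous way. The third assumption, adapted by Segal-Halevi from \citet{velez2016}, follows from each of the other two.
\begin{quote}
\textbf{Compensable tenant:}
Whenever the lowest price is at most $0$ and the highest price is $T$, one of her best rooms costs less than $T$.
\end{quote}

Among compensable tenants an envy-free allocation exists, and its prices can be set without consulting one of the tenants. This \emph{secretive} tenant sees the prices and picks a room, and the other rooms can then be assigned without envy \citep{segal2022}.
Earlier versions of this theorem were proved by \citet{woodall1980} for cakes, and by \citet{asada2018} and \citet{frick2019} for miserly tenants. \citet{arunachaleswaran2019} gave a polynomial-time algorithm for quasilinear tenants.

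What if two tenants are secretive? Showing them a single price-vector cannot suffice. For example, in a house with a bedroom and a basement, both tenants might want the bedroom exactly when it costs at most $\theta$ more than the basement. Then the price difference must be $\theta$, and we have to search for $\theta$.
So we ask \emph{how many} price-vectors must be shown, and how much it helps to know the other tenants.

Call a tenant \emph{open} if her demand function is known in full, and \emph{secretive} if it is accessible only by queries. A \emph{query} names a tenant $i$ and a vector $\price\in\R^n$, and returns $D_i(\price)$.
Only queries are counted; computation is free. The algorithm knows $R$, $T$, and which tenants are promised to be Archimedean.
All distances in this note are in the maximum norm.
An allocation with prices $\price$ is \emph{$\eps$-envy-free} if each tenant's room is a best room for her at some vector of $\R^n$ within distance $\eps$ of $\price$.

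One might expect each open tenant to remove one dimension from the search, so that two secretive tenants could always be handled by a binary search. This is correct when the open tenants are Archimedean. An open miserly tenant, however, removes no dimension at all.

\begin{theorem}
\label{thm:main}
Fix $n\geq k\geq s\geq 2$ and $T\geq R>0$. Consider houses with $n-k$ open Archimedean tenants and $k$ compensable tenants, of whom $s$ are secretive and $k-s$ are open.
As $\eps\to0$, the worst-case number of queries needed to find an $\eps$-envy-free allocation is
\begin{align*}
\Theta(\log(1/\eps)) \quad\text{if } k=2,
&&
\Theta\big((1/\eps)^{k-2}\big) \quad\text{if } k\geq 3.
\end{align*}
For $k\geq 3$, the same holds when some or all of the Archimedean tenants are secretive too.
\end{theorem}

The upper bounds are deterministic, and their dependence on $n$ is polynomial for each fixed $k$ (Theorem \ref{thm:upper}).
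The lower bounds hold for zero-error randomized algorithms, and use only miserly and quasilinear tenants (Theorem \ref{thm:lower}).
For example, in a house with ten rooms:
\begin{center}
\begin{tabular}{cccc}
Secretive miserly & Open miserly & Open quasilinear & Queries\\
\hline
1 & 9 & 0 & $1$\\
2 & 0 & 8 & $\Theta(\log(1/\eps))$\\
2 & 1 & 7 & $\Theta(1/\eps)$\\
2 & 8 & 0 & $\Theta(1/\eps^{8})$\\
10 & 0 & 0 & $\Theta(1/\eps^{8})$
\end{tabular}
\end{center}

The first row is the theorem on one secretive tenant. The last row is the rental form of the closest earlier result, by \citet{deng2012}: dividing a cake among $n\geq3$ unknown agents, whose choices may depend on the whole division, takes $\Theta((1/\eps)^{n-2})$ queries.
In their hard instances all agents are identical, so a single open agent would reveal everything.
Theorem \ref{thm:main} obtains their lower bound with only two unknown agents, and lowers their exponent by one for each Archimedean tenant, as long as $k\geq 3$.

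Related lower bounds are known for cakes when each agent cares only about her own piece. \citet{hollender2025} proved that four non-monotone agents need $(1/\eps)^{\Omega(1)}$ communication, a model in which, as here, part of the input is known for free. Polynomial query lower bounds were proved by \citet{hollender2026} for three identical non-monotone agents, and by \citet{mackenzie2026} for seven additive agents. We know of no earlier tight bounds for rent division with a mixture of open and secretive tenants, beyond the case of one secretive tenant.

\section{Archimedean Tenants and Price Menus}
\label{sec:menu}
This section shows that $n-k$ Archimedean tenants confine the search to a small set of prices, the \emph{menu}.

Assume $\eps\leq T/2$. Take $T/\lceil (n+1)T/\eps\rceil$ as the unit of money. In this unit, which is used in this section and the next, $T$ is an integer and $\eps\geq n+1$.
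It is convenient to replace each price by the \emph{discount} $x_j=T-p_j$. We search in the simplex
\begin{align*}
X=\Big\{\x\in\R^n : \x\geq 0,\ \sum_j x_j=W\Big\}, \qquad W=nT-R.
\end{align*}
Up to scaling, this is the parametrization of \citet{segal2022}. Note that $W\geq (n-1)T>n$. So if $\x\in X$ has a zero coordinate, then it has another coordinate that is at least $T$. In terms of prices: if a room costs $T$, then another room costs at most $0$.

We first replace each Archimedean tenant by a strictly monotone approximation.

\begin{lemma}
\label{lem:utility}
With $O(nW)$ queries to an Archimedean tenant, one can construct continuous strictly increasing functions $u_1,\dots,u_n$ on $[0,\lceil W\rceil]$ with the following property. If $\x\in X$ and $j$ maximizes $u_j(x_j)$, then $x_j>0$, and $j$ is a best room at some discount-vector within distance $1$ of $\x$.
\end{lemma}
\begin{proof}
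Consider the pairs $(j,t)$ of a room $j$ and an integer discount $0\leq t\leq\lceil W\rceil$. Order them from best to worst by the tenant's preference, breaking ties in favor of the larger discount and then the smaller room number. The pairs of each room appear in order of decreasing discount.
So we can list the pairs in order by merging: take the first unlisted pair of each room, and query the resulting discount-vector. The answer and the tie-breaking rule determine the next pair.

Stop after listing the first pair with discount $0$, say $(j^*,0)$. By the Archimedean assumption and the tie-breaking rule, all pairs $(l,T)$ have been listed before it.
Append the unlisted pairs in order of decreasing discount. Let $u_j(t)$ be minus the position of $(j,t)$ in the list, and interpolate linearly.

If $\x\in X$ and $x_j=0$, then $x_l\geq T$ for some $l$, so $u_l(x_l)\geq u_l(T)>u_j(0)$ and $j$ is not a maximizer.

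Now let $j$ be a maximizer. Obtain $\x'$ from $\x$ by rounding $x_j$ up and the other coordinates down. Then $(j,x'_j)$ is the first of the $n$ pairs $(l,x'_l)$ in the list. In particular it is no later than $(j^*,x'_{j^*})$, which is no later than $(j^*,0)$.
Up to $(j^*,0)$, the list is an initial segment of the true order. Hence $(j,x'_j)$ precedes the other $n-1$ pairs in the true order too, and $j$ is a best room at $\x'$.
\end{proof}

For an open tenant this construction costs nothing. We say that an Archimedean tenant \emph{likes} room $j$ at $\x$ if $j$ maximizes her $u_j(x_j)$.
The \emph{menu} $M$ is the set of all $\x\in X$ that satisfy the following condition.
\begin{quote}
\textbf{Surplus condition:} Every nonempty set $I$ of Archimedean tenants likes, in total, at least $|I|+1$ rooms.
\end{quote}
If $k=n$, then $M=X$.

At each $\x\in M$, use Hall's theorem to let the Archimedean tenants \emph{occupy} distinct rooms that they like. Let $B(\x)$ be the set of the $k$ vacant rooms.
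Draw an arrow from each occupied room to every other room that its occupant likes.
From every room there is a directed path to $B(\x)$: otherwise, the occupants of the rooms with no such path would like only these rooms, contrary to the surplus condition.
For each room $j$, choose a vacant room reachable from $j$, and call it the \emph{root of $j$ at $\x$}. A vacant room is its own root.

The next lemma says that a room's discount is controlled by that of its root. Its proof adapts the decomposition argument of \citet{demange1985}.

\begin{lemma}
\label{lem:root}
Let $\x,\x'\in M$ with $B(\x)=B(\x')$, and let $b$ be the root of $j$ at $\x$. If $x'_b\geq x_b$, then $x'_j\geq x_j$.
\end{lemma}
\begin{proof}
Let $B=B(\x)$ and $J=\{l : x'_l<x_l\}$. A tenant who likes a room $l\in J$ at $\x'$ likes only rooms of $J$ at $\x$, since for $l'\notin J$,
\begin{align*}
u_l(x_l)>u_l(x'_l)\geq u_{l'}(x'_{l'})\geq u_{l'}(x_{l'}).
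\end{align*}
This applies to the $|J\setminus B|$ tenants who occupy $J\setminus B$ at $\x'$. So at $\x$ they again occupy rooms of $J\setminus B$, and by counting, all of them. Hence no arrow at $\x$ leaves $J$. Since $b\notin J$, also $j\notin J$.
\end{proof}

The \emph{cell} of $\x$ is the integer vector $\lfloor \x\rfloor$. In terms of the number of its cells, the menu behaves like a set of dimension $k-1$.

\begin{lemma}
\label{lem:count}
Let $Q\subset\R^n$ be an axis-parallel cube with side $\ell\geq1$. The points of $M\cap Q$ have at most $K\ell^{k-1}$ different cells, where $K=(3n^2)^k$.
\end{lemma}
\begin{proof}
Fix a set $B$ of $k$ rooms, and let $M_B=\{\x\in M\cap Q : B(\x)=B\}$.
A \emph{threshold} is a pair $(j,t)$, where $j$ is a room and $t$ is an integer in the projection of $Q$ on coordinate $j$. There are at most $2n\ell$ thresholds. For each threshold and each $b\in B$, let
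\begin{align*}
U_{b,j,t}=\bigcup\big\{[x_b,\infty) : \x\in M_B,\ x_j\geq t, \text{ and $b$ is the root of $j$ at $\x$}\big\}.
\end{align*}
For $\x\in M_B$, we have $x_j\geq t$ if and only if $x_b\in U_{b,j,t}$ for some $b\in B$. Here ``only if'' holds by definition and ``if'' is Lemma \ref{lem:root}.

Let $h_b(\x)$ be the number of thresholds $(j,t)$ with $x_b\in U_{b,j,t}$. The set of these thresholds grows with $x_b$, so it is determined by its size. Therefore the vector $h(\x)=(h_b(\x))_{b\in B}$ determines the cell of $\x$.

Suppose that $\x,\x'\in M_B$ and $h_b(\x)<h_b(\x')$ for all $b\in B$. Then $x_b<x'_b$ for all $b\in B$, and Lemma \ref{lem:root} gives $x_j\leq x'_j$ for all $j$. This is impossible, as both vectors sum to $W$.
So every line in direction $(1,\dots,1)$ contains at most one vector $h(\x)$.
These vectors lie in a $k$-dimensional grid with at most $3n\ell$ points per side, which is covered by at most $k(3n\ell)^{k-1}$ such lines. Summing over $B$ and using $k\binom nk\leq n^k$ gives the bound.
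\end{proof}

\section{Compensable Tenants and Bisection}
\label{sec:upper}
The algorithm combines two known techniques. One is to average the tenants' choices and apply Hall's theorem \citep{gale1984,asada2018,frick2019}. The other is to cut the domain repeatedly and keep a part with nonzero degree \citep{chen2008,deng2012}; \citet{friedl2005} did this along small separators.
The additional point here is that the compensable tenants need to be queried only near the menu.

\begin{theorem}
\label{thm:upper}
Let $n\geq k\geq2$ and $0<\eps\leq T/2$. With $n-k$ open Archimedean tenants and $k$ secretive compensable tenants, a deterministic algorithm finds an $\eps$-envy-free allocation using $n^{O(1)}\log(T/\eps)$ queries if $k=2$, and $n^{O(k)}(T/\eps)^{k-2}$ queries if $k\geq3$.
If the Archimedean tenants are secretive too, $O(n^4T/\eps)$ additional queries suffice.
\end{theorem}
\begin{proof}
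Note that $W=O(n^2T/\eps)$. Apply Lemma \ref{lem:utility} to every Archimedean tenant; this accounts for the additional queries. The menu $M$ and its finite set of cells $Z=\{\lfloor\x\rfloor : \x\in M\}$ are now known.

Let tenant $n$ be one of the $k$ compensable tenants. For each $i\neq n$, we define a continuous map $f_i$ from $X$ to the probability vectors on $[n]$, such that
\begin{align}
\label{eq:boundary}
f_i(\x)_j=0 \quad\text{whenever } x_j=0.
\end{align}

\emph{Compensable tenants.}
For $\z\in Z$ we have $0<W-n<\sum_j z_j\leq W$. Let $\hat\z=W\z/\sum_j z_j\in X$, so that $0\leq\hat z_j-z_j<n$ for all $j$.
Tenant $i$ has a best room $j$ at $\hat\z$ with $z_j\geq1$. This is trivial if $\z$ has no zero coordinate, and otherwise it follows from compensability.
Let the \emph{label} $\lambda_i(\z)$ be the first such room; it can be found by one query. Define
\begin{align*}
\psi_\z(\x)=\max\big\{0,\ \tfrac12-\dist(\x,\z+[0,1]^n)\big\},
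&&
\psi_0(\x)=\max\Big\{0,\ \tfrac14-\sum_{\z\in Z}\psi_\z(\x)\Big\},
\end{align*}
\begin{align*}
f_i(\x)=\frac{\psi_0(\x)\,\x/W+\sum_{\z\in Z}\psi_\z(\x)\,\e_{\lambda_i(\z)}}{\psi_0(\x)+\sum_{\z\in Z}\psi_\z(\x)},
\end{align*}
where $\e_j$ is the $j$-th unit vector.
If $\psi_\z(\x)>0$, then $z_j-\frac12<x_j<z_j+\frac32$ for all $j$. This implies \eqref{eq:boundary}, and also that $\hat\z$ is within $n+1$ of $\x$.
The open set $O=\{\x : \sum_\z\psi_\z(\x)>\frac14\}$ contains $M$, and $\psi_0$ vanishes on it.

\emph{Archimedean tenants.}
Let $A_{ij}$ be the closed set of points of $X$ at which $i$ likes $j$.
Let $M_\eta$ be the set of $\x\in X$ that satisfy the surplus condition when ``$i$ likes $j$'' is replaced by ``$\dist(\x,A_{ij})\leq\eta$''. These compact sets decrease to $M$ as $\eta\to0$, so we can fix $\eta\in(0,1]$ with $M_\eta\subseteq O$.
Let $f_i(\x)_j$ be proportional to
\begin{align*}
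x_j\cdot\max\{0,\ \eta-\dist(\x,A_{ij})\}.
\end{align*}
By Lemma \ref{lem:utility} these weights are not all zero, and \eqref{eq:boundary} is clear.

\emph{It suffices to find a zero.} Let
\begin{align*}
F(\x)=\frac1{n-1}\sum_{i\neq n}f_i(\x)-\Big(\frac1n,\dots,\frac1n\Big),
\end{align*}
and suppose that $F(\x)=0$. Join tenant $i\neq n$ to room $j$ if $f_i(\x)_j>0$. Each tenant distributes a weight of $1$, and each room receives $(n-1)/n<1$. So every nonempty set $I$ of these tenants is joined to at least $|I|+1$ rooms.
Applying this to sets of Archimedean tenants gives $\x\in M_\eta$, so $\psi_0(\x)=0$.
It follows that if $i$ is joined to $j$, then $j$ is a best room of $i$ at a point within $\eps$ of $\x$: the distance is at most $n+1$ for a compensable tenant, and at most $\eta+1$ for an Archimedean tenant.
Give tenant $n$ a best room at $\x$, using one query. By Hall's theorem, the others can be matched to the remaining rooms. The allocation is $\eps$-envy-free.

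\emph{Finding a zero.}
$F$ maps $X$ into the hyperplane through the origin parallel to $X$, so we can use the Brouwer degree. By \eqref{eq:boundary},
\begin{align}
\label{eq:facet}
F(\x)_j=-1/n \quad\text{whenever } x_j=0.
\end{align}
The linear homotopy between two maps that satisfy \eqref{eq:facet} has no zero on the boundary of $X$. One such map is $\x\mapsto\x/W-(1/n,\dots,1/n)$. Hence $F$ has nonzero degree on the relative interior $X^\circ$.

We maintain an open axis-parallel box $Q\subset\R^n$, initially $(-1,W+1)^n$, such that $F$ is known and has no zero on $X\cap\partial Q$, and $F$ has nonzero degree on $Q\cap X^\circ$.
Say that a set \emph{needs} the cell $\z\in Z$ if $\psi_\z$ is positive somewhere on it. The labels of the needed cells determine $F$ on that set.
If $\ell$ is the longest side of $Q$, then every cell needed by the closure $\overline Q$ is the cell of a point of $M$ within $3/2$ of $\overline Q$. By Lemma \ref{lem:count}, there are at most $K(\ell+3)^{k-1}$ such cells.

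If $\ell<6$, query all their labels and find a zero of $F$ in $Q$.
Otherwise, let the longest side be in coordinate $j$. Its middle third contains at least $\ell/6$ integers $t$, each of which defines a \emph{cut} $X\cap\overline Q\cap\{x_j=t\}$.
A cell $\z$ can be needed only by the cuts with $t=z_j$ or $t=z_j+1$. So some cut needs at most $12K(\ell+3)^{k-1}/\ell$ cells, and we can choose it without queries. Query the $k-1$ labels of each of these cells.

If $F$ has a zero on the cut, we are done. Otherwise, by additivity of the degree, one of the two parts of $Q$ has nonzero degree, and we continue with it.
To see which one, fill in each unknown label $\lambda_i(\z)$ by an arbitrary room $l$ with $z_l\geq1$. The resulting map satisfies \eqref{eq:facet}, and agrees with $F$ on the cut and on $X\cap\partial Q$. So it has the same degree as $F$ on each part.

A step with longest side $\ell$ uses $n^{O(k)}\ell^{k-2}$ queries. In every $n$ steps, the longest side shrinks to at most $2/3$ of its length. The total is $n^{O(1)}\log W$ for $k=2$ and $n^{O(k)}W^{k-2}$ for $k\geq3$.
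\end{proof}

\begin{remark*}
Querying all the cells of $Z$ at once also determines $F$. So the open Archimedean tenants can prepare in advance a questionnaire of $n^{O(k)}(T/\eps)^{k-1}$ price-vectors. It is filled in by $k-1$ of the secretive tenants, and the last one just picks a room.
\end{remark*}

\section{Hidden Paths and Matchings}
\label{sec:matching}
We turn to the lower bound for $k\geq3$. Let $d=k-1\geq2$.
The open miserly tenants will be indifferent among $k$ rooms at every point of a large $d$-dimensional grid. The secretive tenants will spoil these points in pairs, leaving only one. This section shows that the remaining point is hard to find.

A \emph{path instance} is a directed graph on the points of a grid, whose edges join grid neighbors. It consists of one directed path with at least one edge, and possibly some directed cycles and isolated points, all vertex-disjoint. The start of the path is given, and the goal is to find its end. A \emph{probe} at a point reveals its incoming and outgoing edges.
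A randomized algorithm is \emph{zero-error} if its output is always correct; its cost on an instance is the expected number of probes or queries.

\begin{lemma}[\citet{chen2007}]
\label{lem:ct}
For every fixed $d\geq2$, a zero-error randomized algorithm for path instances on $\{1,\dots,L\}^d$, whose start has last coordinate $1$, needs $\Omega(L^{d-1})$ probes in the worst case.%
\footnote{This combines Theorems 2.6 and 3.1 in the arXiv version of their paper, where the problem is called $\mathsf{GP}^d$.}
\end{lemma}

By adding a layer to the grid in each coordinate, we can prepend a known path that leads from a corner to the start. So, after reflecting and renaming $L$, we assume that the grid is $\{0,\dots,L-1\}^d$ and that the start is $(L-1,\dots,L-1)$.

We now define an edge-colored graph $\Gamma$ on $\Z^d$. For $a,b\in\Z^d$, call $P_a=2a+[0,1]^d$ a \emph{positive cube} and $N_b=2b+[-1,0]^d$ a \emph{negative cube}. Every integer point is a corner of exactly one cube of each kind. Let $c(b)$ be the largest $c\in[d]$ such that $b_1\equiv\dots\equiv b_c \pmod 2$. The edges of $\Gamma$ are:
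\begin{itemize}
\item for each $c\in[d]$, the edges of the positive cubes that are parallel to $\e_c$, which have color $c$;
\item for each $b$, the edges of $N_b$ that are parallel to $\e_{c(b)}$, which have color $k$.
\end{itemize}
Every vertex meets exactly one edge of each color, and $\Gamma$ is invariant under translations by $4\Z^d$. For $d=2$, it is the graph of the tiling by squares and octagons.
A vertex is \emph{even} or \emph{odd} according to the sum of its coordinates.
For $v\in\Z^d$, the \emph{hub} $H_v=4v+\{0,1,2,3\}^d$ consists of the corners of the $2^d$ cubes $P_a$ with $a\in2v+\{0,1\}^d$.

\begin{lemma}
\label{lem:hub}
(a) If $v,v'$ are grid neighbors, then $\Gamma$ has an edge from an even vertex of $H_v$ to an odd vertex of $H_{v'}$.

(b) Every hub has a perfect matching in $\Gamma$. It still has one after deleting any odd vertex and any even vertex.
\end{lemma}
\begin{proof}
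Write $|a|$ for the sum of the coordinates of $a$. Given $a\in\Z^d$ and $c\in[d]$, let $\beta\in\{0,1\}^d$ be the vector whose first $c$ coordinates are congruent to $a_c+1$, and whose other coordinates are congruent to $a_c$, modulo $2$. Choose $\sigma\in\{0,1\}^d$ with $a+\sigma\equiv\beta \pmod 2$. Then $\sigma_c=1$ and $c(a+\sigma)=c$.
So the corner $2a+\sigma$ of $P_a$ is joined, by an edge of $N_{a+\sigma}$ that belongs to $\Gamma$, to the corner $2a+\sigma+\e_c$ of $P_{a+\e_c}$.
Call this edge a \emph{link}, and direct it from its even end to its odd end. It points from $P_a$ to $P_{a+\e_c}$ if and only if $|a|+|\beta|$ is even.

Replacing $a$ by $a+\e_{c'}$, for $c'\neq c$, keeps $\beta$ and reverses the direction. Taking $a=2v+\e_c$ gives links in both directions between $H_v$ and $H_{v+\e_c}$. This proves (a).

For a link inside a hub, $a_c$ is even, so $|\beta|=c$. It follows that inside a hub, four cubes that form a square in directions $c,c'$ of different parity are joined by their links in a directed cycle. Since $d\geq2$, every link inside the hub lies on such a cycle. So from each cube of the hub one can reach every other cube by following links.

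Delete an odd vertex and an even vertex. Take a simple directed path of cubes, from the cube of the odd vertex to the cube of the even vertex, and put its links in the matching. Each cube of the hub has now lost either no corner, or one odd corner and one even corner.
We finish with Gomory's argument for the mutilated chessboard \citep[see][]{honsberger1973}. The graph of a $d$-cube has a Hamiltonian cycle. Deleting an odd and an even vertex from this cycle leaves at most two paths, each with an even number of vertices. So the remaining corners of each cube can be perfectly matched. The same is true if nothing is deleted.
\end{proof}

Let $m=4L$ and $V=\{0,\dots,m\}^d$. The set $V$ consists of the hubs $H_v$ with $v\in\{0,\dots,L-1\}^d$, and of the \emph{outer} vertices, which have a coordinate equal to $m$.

\begin{lemma}
\label{lem:matching}
To each path instance with end $v^*$ one can associate a matching $\mu$ in $\Gamma$ that covers exactly $V\setminus\{4v^*\}$. The edges of $\mu$ at the outer vertices do not depend on the instance, and the edges of $\mu$ at the vertices of $H_v$ are determined by a probe at $v$.
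\end{lemma}
\begin{proof}
For each outer vertex other than $(m,\dots,m)$, let $c$ be its first coordinate that is smaller than $m$, and take its edge of color $c$. This matches these vertices among themselves.

For $c\in[d]$, let $t_c$ be the vertex whose first $c$ coordinates are $m$ and whose other coordinates are $m-2$. Then $t_c=2b$ with $c(b)=c$, so $\{t_c,t_c-\e_c\}$ is an edge of color $k$.
For $c\geq2$, the vertex $t_c-\e_c$ is currently matched to $t_{c-1}$. Replace these $d-1$ edges by the $d$ edges $\{t_c,t_c-\e_c\}$.
The matching now covers all the outer vertices, and also $t_1-\e_1$, which is an odd vertex in the hub of the start.

For each edge $v\to v'$ of the instance, add an edge from an even vertex of $H_v$ to an odd vertex of $H_{v'}$, fixed in advance by Lemma \ref{lem:hub}(a).
In $H_{v^*}$, exactly one vertex is now covered, and it is odd; set aside the even vertex $4v^*$. In every other hub, either nothing is covered, or one odd and one even vertex are covered. Complete the matching inside each hub by a fixed rule, using Lemma \ref{lem:hub}(b).
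\end{proof}

\section{Miserly Tenants and Hidden Matchings}
\label{sec:lower}
We first construct demands for the rooms $[k]$ as functions of a point $\y\in\R^d$. Later, $y_j$ will be a rescaled difference between the prices of rooms $j$ and $k$; accordingly we write $y_k=0$.

Let $\zeta$ be the zigzag function with period $2$ given by $\zeta(t)=t$ on $[-\frac12,\frac12]$ and $\zeta(t)=1-t$ on $[\frac12,\frac32]$. Thus $|\zeta(t)|=\dist(t,\Z)$. For $j\in[d]$, let
\begin{align*}
w_j(\y)=1+\min\Big\{1,\ \dist\Big(\y,\bigcup_{b:\,c(b)=j}N_b\Big)\Big\}.
\end{align*}
On $N_b$, this weight is $1$ if $j=c(b)$ and $2$ otherwise. Consider a tenant who perceives the cost of room $j\in[d]$ as $w_j(\y)\zeta(y_j)$, and the cost of room $k$ as $0$. Let $C(\y)$ be the set of rooms with the lowest perceived cost.

The indifferences of this tenant draw the graph $\Gamma$. Indeed, $C(\y)=[k]$ exactly when $\y\in\Z^d$. Let $Y_c=\{\y : C(\y)\supseteq[k]\setminus\{c\}\}$.
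\begin{itemize}
\item For $c\in[d]$, we have $\y\in Y_c$ exactly when $\zeta(y_c)\geq0$ and the other coordinates are integers. So $Y_c$ is the union of the edges of color $c$, drawn as segments.
\item We have $\y\in Y_k$ exactly when $\y$ lies in some $N_b$ and $\dist(y_j,\Z)=\frac12\dist(y_{c(b)},\Z)$ for all $j\in[d]\setminus\{c(b)\}$. So $Y_k$ consists of disjoint bent segments, one for each edge of color $k$. Each joins the ends of its edge and stays within $1/4$ of it.
\end{itemize}
Call these straight or bent segments \emph{arcs}, and identify them with the edges of $\Gamma$. Arcs of different colors can meet only in $\Z^d$, so arcs with no common end are disjoint.

By periodicity, there is $r\in(0,\frac1{20}]$ such that disjoint arcs are more than $4r$ apart.
Let $C_\rho(\y)$ be the union of the sets $C(\y')$ over all $\y'$ within $\rho$ of $\y$. There is $\rho\in(0,r/2)$ such that:
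\begin{enumerate}
\item[(i)] if $r/2\leq\dist(\y,\gamma)\leq2r$ for an arc $\gamma$ of color $c$, then $C_\rho(\y)$ misses a room other than $c$;
\item[(ii)] if $\dist(\y,\Z^d)\geq r$, then $C_\rho(\y)$ misses some room.
\end{enumerate}
Both statements are true with $C$ in place of $C_\rho$. If one of them failed for arbitrarily small $\rho$, then after translations by $4\Z^d$ a subsequence of the counterexamples would converge, and by continuity the limit would be a counterexample for $C$. Note that $r$ and $\rho$ depend only on $d$.

\medskip
\emph{The open tenants} use a version of $C$ that zigzags only over $V$. Let $\bar y_j$ be the point of $[-\frac12,m+\frac12]$ nearest to $y_j$. They perceive the cost of room $j\in[d]$ as
\begin{align*}
w_j(\y)\zeta(\bar y_j)+y_j-\bar y_j,
\end{align*}
and the cost of room $k$ as $0$. Let $C^{\rm open}(\y)$ be the set of rooms with the lowest perceived cost.
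It equals $C(\y)$ on $[-\frac12,m+\frac12]^d$. It excludes room $k$ if some $y_j<0$, and it excludes room $j$ if $y_j>m$.

\emph{The two secretive tenants} agree with the open ones, except near the arcs of a matching $\mu$ from Lemma \ref{lem:matching}. Near an arc of color $c$, both insist on room $c$:
\begin{align*}
C^{\mu}(\y)=
\begin{cases}
\{c\} & \text{if $\dist(\y,\gamma)<r$ for an arc $\gamma\in\mu$ of color $c$},\\
\{c\}\cup C^{\rm open}(\y) & \text{if $\dist(\y,\gamma)=r$ for an arc $\gamma\in\mu$ of color $c$},\\
C^{\rm open}(\y) & \text{otherwise}.
\end{cases}
\end{align*}
The closed $r$-neighborhoods of the arcs of $\mu$ are disjoint and lie in $[-0.3,m+0.3]^d$. So $C^\mu$ is well-defined and continuous.
The open tenants' perceived cost of room $j$ differs from $y_j$ by at most $m+\frac32$, and in these neighborhoods the numbers $y_1,\dots,y_k$ differ by less than $m+1$. Hence
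\begin{align}
\label{eq:cheap}
j\in C^{\rm open}(\y)\cup C^\mu(\y) \quad\Longrightarrow\quad y_j\leq\min_{l\in[k]}y_l+2m+3.
\end{align}

\begin{lemma}
\label{lem:core}
Let two tenants have demand $C^\mu$ and $k-2$ tenants have demand $C^{\rm open}$. Suppose they receive distinct rooms, and each demands her room at some point within $\rho$ of $\y$. Then $\y$ is within $r$ of $4v^*$.
\end{lemma}
\begin{proof}
Let $S$ be the closed ball of radius $\rho<\frac1{40}$ around $\y$. Every room of $[k]$ is demanded by someone in $S$.

If $y_j<-0.4$ or $y_j>m+0.4$ for some $j$, then all tenants follow $C^{\rm open}$ throughout $S$. So nobody demands room $k$, or room $j$, respectively. Hence $\y\in[-0.4,m+0.4]^d$, and $C^{\rm open}=C$ on $S$.

Let $\gamma\in\mu$ have color $c$. If $\dist(\y,\gamma)<r/2$, then both secretive tenants demand only room $c$ throughout $S$, so they cannot receive distinct rooms.
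If $r/2\leq\dist(\y,\gamma)\leq2r$, then the other arcs of $\mu$ are more than $r$ away from $S$. So only rooms of $C_\rho(\y)\cup\{c\}$ are demanded in $S$, and by (i) some room is missing.

Hence $\y$ is more than $2r$ away from every arc of $\mu$, and all tenants follow $C$ throughout $S$. By (ii), $\y$ is within $r$ of an integer point. This point is in $V$ and is not covered by $\mu$, so it is $4v^*$.
\end{proof}

It remains to make these tenants miserly, and to place them in a house with $n$ rooms.

\begin{lemma}
\label{lem:house}
Let $2\leq k\leq n$ and $0<\eps<R/(10n)$. Let $E_1,\dots,E_k$ be continuous demand functions that use only the rooms $[k]$, such that
\begin{align}
\label{eq:near}
j\in E_i(\price)\quad\Longrightarrow\quad p_j\leq\min_{l\in[k]}p_l+R/(2n).
\end{align}
Let each tenant $i\leq k$ have the continuous miserly demand $D_i(\price)=E_i(\price)\cup\{j : p_j\leq0\}$. Let the other $n-k$ tenants be quasilinear, with equal values for all rooms.
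Then in every $\eps$-envy-free allocation with prices $\price$, each tenant $i\leq k$ receives a room of $E_i(\price')$ for some $\price'$ within $\eps$ of $\price$.
\end{lemma}
\begin{proof}
Call a room \emph{regular} if it is given to a tenant $i\leq k$ and satisfies the conclusion. We need $k$ regular rooms.
If all prices exceed $\eps$, then $D_i=E_i$ within $\eps$ of $\price$, and we are done.

Otherwise, the lowest price is at most $\eps$. A room that is not regular is, at some vector within $\eps$ of $\price$, either cheapest or non-positively priced. So it costs at most $3\eps$.
The most expensive room costs at least $R/n$, so it is regular. By \eqref{eq:near}, every room of $[k]$ then costs at least $R/(2n)-2\eps>3\eps$. So all these $k$ rooms are regular.
\end{proof}

\begin{theorem}
\label{thm:lower}
Fix $n\geq k\geq2$ and $T\geq R>0$. Consider houses with two secretive miserly tenants, $k-2$ open miserly tenants, and $n-k$ open quasilinear tenants who value all rooms equally.
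Every zero-error randomized algorithm for finding an $\eps$-envy-free allocation needs, in the worst case, $\Omega(\log(1/\eps))$ queries if $k=2$, and $\Omega((1/\eps)^{k-2})$ queries if $k\geq3$.
This holds even if the two secretive tenants are known to be identical.
\end{theorem}
\begin{proof}
Let $\eps$ be small, and suppose first that $k\geq3$. Put $\delta=2\eps/\rho$, and let $L$ be the largest integer with $(8L+3)\delta\leq R/(2n)$. Then $L=\Theta(1/\eps)$. For a price-vector $\price$, let
\begin{align*}
y_j(\price)=(p_j-p_k)/\delta \qquad (j\in[d]).
\end{align*}
Moving $\price$ by at most $\eps$ moves $\y(\price)$ by at most $\rho$.

Given a path instance, let $\mu$ be its matching. Put $E_i(\price)=C^\mu(\y(\price))$ for the two secretive tenants, and $E_i(\price)=C^{\rm open}(\y(\price))$ for the $k-2$ open miserly tenants. Then \eqref{eq:cheap} implies \eqref{eq:near}, so we can form the house of Lemma \ref{lem:house}. Its open tenants do not depend on the path instance.
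By Lemmas \ref{lem:house} and \ref{lem:core}, the prices of any $\eps$-envy-free allocation have $\y(\price)$ within $r$ of $4v^*$. So they reveal the end of the path.

To answer a query at $\price$, it suffices to know the arcs of $\mu$ within $r$ of $\y(\price)$. Their ends are within $1+r$ of $\y(\price)$, and the integer points in this range belong to at most $2^d$ hubs. By Lemma \ref{lem:matching}, each query can therefore be answered with $2^d$ probes.
Lemma \ref{lem:ct} now gives a lower bound of $\Omega(L^{d-1})=\Omega((1/\eps)^{k-2})$ queries.

For $k=2$, choose $\theta$ uniformly among the multiples of $5\eps$ in $[0,R/(2n)]$. Let $E_1(\price)=E_2(\price)$ contain room $1$ when $p_1-p_2\leq\theta$, and room $2$ when $p_1-p_2\geq\theta$. This satisfies \eqref{eq:near}.
By Lemma \ref{lem:house}, every $\eps$-envy-free allocation has $|p_1-p_2-\theta|\leq2\eps$, and so reveals $\theta$. There are $\Theta(1/\eps)$ possible values of $\theta$, and each query has at most three possible answers. So $\Omega(\log(1/\eps))$ queries are needed on average.
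\end{proof}

Miserly tenants are compensable, and making an open tenant secretive cannot reduce the number of queries. So Theorems \ref{thm:upper} and \ref{thm:lower} together prove Theorem \ref{thm:main}.

\section{Future Work}
Theorem \ref{thm:upper} bounds queries, not running time. When the open tenants are quasilinear, can the running time be brought down to the same order? Can the factor $n^{O(k)}$ be replaced by a function of $k$ times a fixed polynomial in $n$?

The miserly tenants of Section \ref{sec:lower} sometimes switch to a room because its price has risen. What is the query complexity if the preferences may depend on the whole price-vector, but a best room must remain best when it becomes cheaper and the other rooms become more expensive?

Finally, Theorem \ref{thm:main} assumes that two of the secretive tenants are merely compensable. If all secretive tenants but one are Archimedean, and all open tenants are compensable, then the proof of Theorem \ref{thm:upper} uses $O(n^4T/\eps)$ queries, since all labels are known for free. We do not know whether open miserly tenants can force a linear dependence on $1/\eps$ in this case.

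\end{document}
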